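\documentclass{amsart}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Eigenvalues and the intersection of past and future]
{Eigenvalues of the spectral density and the intersection of past and future}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 60G10; secondary 30H15, 60G25}

\begin{abstract}
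We ask how far the eigenvalues of the spectral density decide the intersection of past and future property of a purely nondeterministic stationary process of maximal rank. We characterize the eigenvalue distributions that force this property by means of a first order differential equation. An integral condition of Osgood type is sufficient, and it is also necessary if the quantile function is doubling. For eigenvalues prescribed as functions of the frequency, we find the least and the greatest dimension of the intersection of past and future.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

Let $\sigma$ be the normalized Lebesgue measure on the unit circle $\T$. Let $\{X(k):k\in\Z\}$ be a centered, weakly stationary process with values in $\C^{q\times1}$ and spectral density $w$, so that $\mathbb{E}[X(k)X(0)^*]=\int z^{-k}w\,d\sigma$. For $I\subset\Z$, the closed span of the entries of $X(k)$, $k\in I$, is denoted by $M_I^X$. Our standing assumption is
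\begin{equation}
\log\det w\in L_1(\T),
\tag{\rm A}
\end{equation}
which says that the process is purely nondeterministic and has maximal rank.

The subject of this paper is the {\em intersection of past and future} property
\begin{equation}
M_{(-\infty,-1]}^X\cap M_{[-k,\infty)}^X=M_{[-k,-1]}^X,\qquad k=1,2,\dots.
\tag{\rm IPF}
\end{equation}
It underlies the series representations of finite predictors in \cite{IKP2}. Inoue, Kasahara and Pourahmadi \cite[Theorem 3.5]{IKP} proved that, under (A), it is equivalent to {\em complete nondeterminism}, that is, to the vanishing of
\[
d(w):=\dim\left(M_{(-\infty,0]}^X\cap M_{[1,\infty)}^X\right).
\]
They deduced (IPF) when $w^{-1}$ is integrable, and also when $w=|1+z|BB^*$ with $B$ invertible.

Let $\lambda_1\le\dots\le\lambda_q$ be the eigenvalues of $w$, and define the {\em eigenvalue distribution}
\[
\mu:=\frac1q\sum_{j=1}^q\sigma\circ\lambda_j^{-1}.
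\]
By Szeg\H{o}'s theorem, this is the limiting spectral distribution of the covariance matrices of long stretches of the process. Both (A) and the integrability of $w^{-1}$ are conditions on $\mu$ alone. This raises the question of exactly which eigenvalue distributions force (IPF).

Our main theorem answers it. Let $\ell$ be the quantile function of $\mu$. Under (A), all processes with eigenvalue distribution $\mu$ satisfy (IPF) if and only if the equation
\[
v(t)=\int_0^t\left(\tfrac12v'(t)-\ell(s)\right)^+ds
\]
has no positive solution on $(0,1]$ (see Theorem \ref{thm:main} below). To describe its consequences, put
\[
D(\eps):=\int\log^+(\eps/y)\,\mu(dy).
\]
In both cases treated in \cite{IKP} we have $D(\eps)=O(\eps)$. We show that the Osgood condition $\int_0^1d\eps/D(\eps)=\infty$ is enough, and that it is also necessary if $\ell(2t)=O(\ell(t))$ as $t\to0$ (see Corollary \ref{cor:osgood}). In particular, (IPF) follows from
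\[
\frac{\|w^{-1}\|}{\log^2(e+\|w^{-1}\|)}\in L_1(\T),
\]
and the exponent $2$ is best possible (see Corollary \ref{cor:orlicz}). One might expect the worst case to be a density whose small values are arranged monotonically around one frequency. This is false: such a density can have (IPF) while one of its rearrangements does not (see Example \ref{ex:1}).

We also prescribe the functions $\lambda_j$ themselves and let only the eigenvectors vary. Under (A) we obtain the sharp bounds
\[
q\,d(\lambda_q)\le d(w)\le d(\lambda_1)+\dots+d(\lambda_q),
\]
and the lower one is attained after a generic, uniformly small rotation of the eigenvectors (see Theorem \ref{thm:vectors}). Thus the smallest eigenvalue decides whether (IPF) must hold, and the largest decides whether it can hold.

For $q=1$, complete nondeterminism means that the outer function with modulus $w$ is rigid; see Bloomfield et al.\ \cite{BJH}, the survey \cite{HM}, and \cite{KIP} for the matrix case. Kapustin \cite{K} showed that it is a local property of $w$. Volberg and Yuditskii \cite{VY} weakened the corresponding integrability condition for regularity in Nehari's problem. The sufficiency of $w^{-1}\in L_1(\T)$ reflects the theorem of Neuwirth and Newman \cite{NN} that nonnegative $H_{1/2}$ functions are constant, and the sufficiency of weak $L_1$ can be deduced from Aleksandrov's theorem on $A$-integrals \cite{A}. We know of no earlier necessary and sufficient condition on the distribution, even for $q=1$.

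The main proof rests on the tails of nonnegative functions in the Smirnov class. Logarithmic potentials are a known tool for the distribution of boundary values; see Ess\'en et al.\ \cite{ESS} and Matsaev and Sodin \cite{MS}. Fu et al.\ \cite{FLZ} recently used them to characterize the boundary distributions of $H_p$ functions. We need to construct a nonnegative function from a bound on its tail alone, and the bound may decay too slowly for any $H_p$. We do so with a covering map. The link between such maps and the Smirnov class is known from Ahern and Cohn \cite{AC}.

\section{Preliminaries}\label{sec:2}

We write $\D$ for the open unit disk, $H_p$ for the Hardy classes and $N^+$ for the Smirnov class, and we identify their elements with their boundary functions. A holomorphic $f$ on $\D$ is in $N^+$ if and only if the functions $\log^+|f(r\,\cdot)|$, $r<1$, are uniformly integrable on $\T$. We have $N^+\cap L_p(\T)=H_p$, and a nonconstant element of $N^+$ takes each value only on a null subset of $\T$ (see \cite[Chapter II]{G}). For potential theory we refer to \cite{R}. We put
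\begin{align*}
\mcP&:=\{f\in N^+:\overline{zf}\in N^+\},\\
\mcF&:=\{F\in N^+:F\not\equiv0,\ F(0)=0,\ F\ge0\ \mbox{a.e.\ on }\T\}.
\end{align*}
Notice that $\mcP\cap L_2(\T)=\{0\}$, and that $(1-\alpha z)^{-k}\in\mcP$ for $\alpha\in\T$ and $k\in\N$.

Let $L(w)$ be the Hilbert space of functions $f:\T\to\C^{1\times q}$ with $\|f\|_w^2:=\int fwf^*d\sigma<\infty$, and let
\[
K(w):=L(w)\cap\mcP^{1\times q}.
\]
Under (A), each $\lambda_j$ is a univariate density satisfying (A), so $K(\lambda_j)$ and $d(\lambda_j)$ are also defined.

\begin{lemma}\label{lem:K}
{\rm (1)} Under {\rm (A)}, $K(w)$ is closed in $L(w)$ and has dimension $d(w)$. Hence {\rm (IPF)} holds if and only if $K(w)=\{0\}$.

{\rm (2)} If $0\ne f\in\mcP^{1\times q}$, then $|f|^2:=ff^*\in\mcF$. Every $F\in\mcF$ equals $|f|^2$ for some $f\in\mcP$.
\end{lemma}

\begin{proof}
(1) Write $w=hh^*=h_\sharp^*h_\sharp$ with outer $h,h_\sharp\in H_2^{q\times q}$. By \cite[Lemma 2.2]{IKP}, the spectral isomorphism identifies $M_{(-\infty,0]}^X$ and $M_{[1,\infty)}^X$ with
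\[
H_2^{1\times q}h^{-1}\quad\mbox{and}\quad\bar z\,\overline{H_2^{1\times q}}\,(h_\sharp^*)^{-1}.
\]
The entries of $h^{\pm1}$ and $h_\sharp^{\pm1}$ lie in $N^+$. Hence these spaces consist of those $f\in L(w)$ for which $f$, respectively $\overline{zf}$, has entries in $N^+$. The last assertion now follows from \cite[Theorem 3.5]{IKP}.

(2) We have $|f|^2=z\sum_jf_j\overline{zf_j}$. Conversely, write $F=zJf^2$ with $J$ inner and $f$ outer. Then $F=|f|^2$ on $\T$, so $\overline{zf}=Jf\in N^+$.
\end{proof}

We call a probability measure $\mu$ on $(0,\infty)$ {\em admissible} if $\int(y+|\log y|)\mu(dy)<\infty$. For each $q$, these are exactly the eigenvalue distributions that occur under (A). We put
\[
\Phi(y):=\mu((0,y]),\qquad\ell(t):=\inf\{y:\Phi(y)\ge t\},\qquad W(t):=\int_0^t\ell(s)ds.
\]
For $0<t<1$, we have $\ell(t)\le y$ if and only if $t\le\Phi(y)$. Also, $D(\eps)=\int_0^\eps\Phi(y)dy/y$.

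For $0<t\le1$ and $v>0$, let $\Lambda(t,v)$ be the unique $p>0$ such that
\[
\int_0^t(p-\ell(s))^+ds=v.
\]
This is the water-filling level familiar from information theory. The function $\Lambda$ is continuous, and it is increasing in $v$. The integral above equals $\max_{0\le m\le t}(pm-W(m))$, so
\begin{equation}
\Lambda(t,v)=\min_{0<m\le t}\frac{v+W(m)}{m},
\label{eq:min}
\end{equation}
and the minimum is attained at $m=\min\{t,\Phi(\Lambda(t,v))\}>0$. The equation of Section \ref{sec:1} now reads
\begin{equation}
v'(t)=2\Lambda(t,v(t)).
\label{eq:ode}
\end{equation}
By a {\em positive solution} we always mean a $C^1$ solution $v:(0,1]\to(0,\infty)$, defined on the whole interval.

\begin{lemma}\label{lem:ode}
Let $\mu$ be admissible and let $v$ be a positive solution of \eqref{eq:ode}. Put $p:=v'/2$ and $m(t):=\min\{t,\Phi(p(t))\}$. Then $p$ is strictly increasing, and
\begin{gather}
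\log\frac{p(s)}{p(t)}\ge\int_t^s\frac{dr}{m(r)},\qquad D(p(t))\ge t\qquad(0<t<s\le1),
\label{eq:p}\\
\int_0^1\min\{p(t),\ell(t)\}\frac{dt}{t^2}<\infty.
\label{eq:pl}
\end{gather}
\end{lemma}

\begin{proof}
From $v(t)=\int_0^t(p(t)-\ell(r))^+dr$ we get, for $t<s$,
\[
v(s)-v(t)\le(s-t)p(s)+(p(s)-p(t))^+\min\{t,\Phi(p(s))\}.
\]
Divide by $s-t$ and let $s\downarrow t$. Since $p$ is continuous and $\Phi$ is upper semicontinuous, the lower right derivative of $p$ at $t$ is at least $p(t)/m(t)>0$. Thus $p$ is strictly increasing. The right derivative of $D$ at $y$ is $\Phi(y)/y$. Hence the monotone functions $\log p$ and $D\circ p$ have derivatives at least $1/m$ and $1$ a.e., which gives \eqref{eq:p}.

With $\phi:=\min\{p,\ell\}$, we have
\[
\left(\frac{v}{t^2}\right)'=\frac{2(tp-v)}{t^3}
=\frac2{t^3}\int_0^t\min\{p(t),\ell(s)\}ds\ge\frac2{t^3}\int_0^t\phi(s)ds.
\]
Integration yields $\int_0^1\phi(s)(s^{-2}-1)ds\le v(1)$. As $\phi$ is bounded, \eqref{eq:pl} follows.
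\end{proof}

\section{Nonnegative Smirnov functions}\label{sec:3}

For $F\in\mcF$ and $x\in\R$, we put $m_F(x):=\sigma(F>e^x)$. We first bound this tail from below.

\begin{lemma}\label{lem:lower}
Let $F\in\mcF$. There is a locally Lipschitz function $T:[0,\infty)\to(0,\infty)$, tending to $0$ at infinity, such that
\[
0<-T'\le\min\{T/2,\,m_F\}\quad\mbox{a.e.}
\]
\end{lemma}

\begin{proof}
Let $u(\zeta):=\int\log|1-\zeta F|d\sigma$. Since $1-\zeta F$ is in $N^+$ and equals $1$ at the origin, $u\ge0$ on $\C$. Moreover, $u$ is harmonic and positive on $\C\setminus[0,\infty)$. Its mean over the circle $|\zeta|=e^{-x}$ is
\[
G(x):=\int(\log F-x)^+d\sigma=\int_x^\infty m_F(y)dy.
\]
The inequality $u(\zeta)\le u(-|\zeta|)$ and Harnack's inequality on the left half of the circle give $G(x)\le u(-e^{-x})\le CG(x)$ with an absolute constant $C\ge1$. By the Poisson representation of $u(\xi^2)$ in the upper half-plane, $u(-y^2)/y$ is nonincreasing in $y>0$. Therefore
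\begin{equation}
0<e^{x/2}G(x)\le Ce^{y/2}G(y),\qquad x\le y.
\label{eq:almost}
\end{equation}

Define $T(x):=\inf_{y\ge x}e^{(y-x)/2}G(y)$. Then $T$ is locally Lipschitz and $G/C\le T\le G$. Since $e^{x/2}T(x)$ is nondecreasing, $-T'\le T/2$. Put $b:=2\log(2C)>1$. It suffices to prove that $0<-T'\le b\,m_F$ a.e., for then $T/b$ has all the required properties.

Let $x>0$ be a point at which $T'(x)$ exists and $G'(x)=-m_F(x)$. If $T(x)=G(x)$, then $G-T$ has a minimum at $x$. So $-T'(x)=m_F(x)$, which is positive because $G(x)>0$.

If $T(x)<G(x)$, then $e^{y/2}T(y)$ is constant near $x$, so $0<-T'(x)\le G(x)/2$. There is also $s>0$ with $G(x+s)<e^{-s/2}G(x)$. If $s\le b$, then
\[
m_F(x)\ge\frac{G(x)-G(x+s)}{s}\ge\frac{1-e^{-b/2}}{b}G(x)\ge\frac{G(x)}{2b}.
\]
If $s>b$, then \eqref{eq:almost} gives $G(x+b)\le Ce^{-b/2}G(x)=G(x)/2$, and again $m_F(x)\ge G(x)/(2b)$. In both cases $-T'(x)\le b\,m_F(x)$.
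\end{proof}

For the converse we need a standard estimate of Beurling type.

\begin{lemma}\label{lem:slit}
Let $g\ge0$ be subharmonic on $\C$, and let $G(x)$ be its mean over $|\zeta|=e^{-x}$. If $x\le y$ and $g=0$ on $[e^{-y},e^{-x}]$, then $G(y)\le11e^{-(y-x)/2}G(x)$.
\end{lemma}

\begin{proof}
Put $r:=e^{-y}$ and $s:=e^{-x}$. As $G$ is nonincreasing, we may assume $s>121r$. Poisson's inequality gives $g\le3G(x)$ on $|\zeta|\le s/2$. Consider the disk $|\zeta-r|<s/4$, slit along $[r,r+s/4)$. The harmonic measure of its circular boundary at $\zeta$ is at most $(4/\pi)(4|\zeta-r|/s)^{1/2}$. Hence $g\le(12/\pi)(8r/s)^{1/2}G(x)$ on $|\zeta|=r$, and $12\sqrt8/\pi<11$.
\end{proof}

\begin{lemma}\label{lem:construct}
Let $n:[0,\infty)\to(0,1]$ be nonincreasing and satisfy
\begin{equation}
2n(x)\le\int_x^\infty n(y)dy<\infty,\qquad x\ge0.
\label{eq:n}
\end{equation}
Then there is $F\in\mcF$ such that $m_F(x+1)\le n(x)$ for all $x\ge0$.
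\end{lemma}

\begin{proof}
The function $T(x):=\frac17\int_x^\infty n(y)dy$ is convex and decreases to $0$. By \eqref{eq:n},
\begin{equation}
T(y)\ge e^{-(y-x)/2}T(x),\qquad0\le x\le y.
\label{eq:T}
\end{equation}
The numbers $\beta_k:=7(T(k)-T(k+1))$, $k\ge0$, are nonincreasing, and $0<\beta_k\le n(k)$. Fix $R\ge3$ with $40R^{-1/2}\le T(0)$.

{\em Step 1. Choice of a compact set.} For a sequence $\delta=(\delta_k)_{k\ge0}$ in $[0,1]$, let
\[
E(\delta):=\{0\}\cup[1,R]\cup\bigcup_{k\ge0}[e^{-k-\delta_k},e^{-k}].
\]
Let $\nu_\delta$ be its equilibrium measure, and put $\gamma_k(\delta):=\nu_\delta([0,e^{-k}])$.

We claim that each $\gamma_k$ is continuous in the product topology. Let $\delta^i\to\delta$, and let $\nu$ be a weak limit point of $\nu_{\delta^i}$. It is carried by $E(\delta)$. Let $O$ be the union of the open intervals $(1,R)$ and $(e^{-k-\delta_k},e^{-k})$, $k\ge0$. Every compact $S\subset O$ lies in $E(\delta^i)$ for large $i$. By lower semicontinuity, the logarithmic energy of $\nu$ is therefore at most $-\log\cp S$. Since $E(\delta)\setminus O$ is countable, $\sup_S\cp S=\cp E(\delta)$. Thus $\nu=\nu_\delta$. This measure has no atoms, and the claim follows.

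By the Schauder--Tychonoff theorem, there is $\delta$ such that
\[
\delta_k=\min\{1,(\delta_k+\beta_k-\gamma_k(\delta))^+\},\qquad k\ge0.
\]
We fix it and write $E$, $\nu$ and $\gamma_k$. If $\gamma_k<\beta_k$, then $\delta_k=1$. If $\gamma_k>\beta_k$, then $\delta_k=0$, so $\gamma_{k+1}=\gamma_k>\beta_{k+1}$. Repeating this, we would get $\nu(\{0\})=\gamma_k>0$, which is impossible. Hence
\begin{equation}
\gamma_k\le\beta_k\ \mbox{ for all }k,\qquad\gamma_k=\beta_k\ \mbox{ whenever }\delta_k<1.
\label{eq:comp}
\end{equation}

{\em Step 2. Decay of the Green function.} The function
\[
g(\zeta):=\int\log|\zeta-y|\,\nu(dy)-\log\cp E
\]
is nonnegative and subharmonic on $\C$, and it vanishes on every nondegenerate interval contained in $E$. Its mean over $|\zeta|=e^{-x}$ is
\[
G(x)=\int\log\max\{e^{-x},y\}\,\nu(dy)-\log\cp E.
\]
Thus $G(k-1)-G(k)\ge\gamma_k$. Since $\cp E\ge(R-1)/4$, we also have $G(-\log R)\le\log6$. We prove by induction that
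\begin{equation}
G(j-1)\le T(j),\qquad j=0,1,\dots.
\label{eq:GT}
\end{equation}

If $\delta_k=1$ for all $k<j$, in particular if $j=0$, then $[e^{1-j},R]\subset E$. Lemma \ref{lem:slit} and \eqref{eq:T} give
\[
G(j-1)\le11(e^{1-j}/R)^{1/2}\log6\le e^{-j/2}T(0)\le T(j).
\]
Otherwise, let $k<j$ be the largest index with $\delta_k<1$. By the induction hypothesis, \eqref{eq:comp} and the convexity of $T$,
\[
G(k)\le G(k-1)-\beta_k\le T(k)-7(T(k)-T(k+1))\le T(k+7).
\]
This proves \eqref{eq:GT} if $j\le k+7$. If $j>k+7$, then $[e^{1-j},e^{-k-1}]\subset E$. Since $11<e^{5/2}$, Lemma \ref{lem:slit} and \eqref{eq:T} give
\[
G(j-1)\le11e^{-(j-k-2)/2}G(k+1)\le e^{-(j-k-7)/2}T(k+7)\le T(j).
\]
So \eqref{eq:GT} holds, and $G(x)\to0$ as $x\to\infty$.

{\em Step 3. The function $F$.} Let $\psi$ be a universal covering map of $\D$ onto $(\C\cup\{\infty\})\setminus E$ with $\psi(0)=\infty$. Then $F:=1/\psi$ is holomorphic and nonconstant, and $F(0)=0$. For $r<1$, the function
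\[
u_r(\zeta):=\int\log|1-\zeta F(rz)|\,\sigma(dz)
\]
is subharmonic on $\C$ and is at most $\log^+|\zeta|+O(1)$. It vanishes on $E$, because $1-\zeta F$ has no zeros in $\D$ for $\zeta\in E$. By the maximum principle, $u_r\le g$. Taking circular means, we get
\[
\sup_{r<1}\int(\log|F(rz)|-x)^+\sigma(dz)\le G(x)\to0\qquad(x\to\infty).
\]
Hence $F\in N^+$.

It follows that $\psi$ has radial limits a.e. They lie in $E$, since $\psi$ is a covering map. Thus $F\in\mcF$. The law of the boundary function $\psi$ is the harmonic measure at $\infty$, which is $\nu$. Indeed, let $\tilde\varphi$ solve the Dirichlet problem with continuous data $\varphi$ on $E$. The irregular points of $E$ form a countable set, so the bounded harmonic function $\tilde\varphi\circ\psi$ has boundary values $\varphi\circ\psi$ a.e., and $\int\varphi\circ\psi\,d\sigma=\tilde\varphi(\infty)=\int\varphi\,d\nu$.

Consequently $m_F(k)=\gamma_k\le n(k)$ for all $k\ge0$. Choosing an integer $k\in[x,x+1]$, we obtain $m_F(x+1)\le n(x)$.
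\end{proof}

\section{The eigenvalue distribution}\label{sec:4}

We can now prove the characterization.

\begin{theorem}\label{thm:main}
Let $\mu$ be admissible and $q\in\N$. The following three conditions are equivalent:
\begin{enumerate}
\item Every $q$-variate stationary process with {\rm (A)} and eigenvalue distribution $\mu$ satisfies {\rm (IPF)}.
\item Equation \eqref{eq:ode} has no positive solution on $(0,1]$.
\item $\int_0^\infty e^xW(n(x))dx=\infty$ for every nonincreasing $n:[0,\infty)\to(0,1]$ satisfying \eqref{eq:n}.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that (1) fails. By Lemma \ref{lem:K}, there are a density $w$ with eigenvalue distribution $\mu$ and $F\in\mcF$ such that $\int F\lambda_1d\sigma<\infty$. The function $(z,j)\mapsto\lambda_j(z)$ has law $\mu$ under the uniform measure on $\T\times\{1,\dots,q\}$. Hence $\int_S\lambda_1d\sigma\ge qW(\sigma(S)/q)$ for measurable $S\subset\T$, and so
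\[
q\int_{\R}e^xW(m_F(x)/q)dx\le\int F\lambda_1d\sigma<\infty.
\]
Take $T$ from Lemma \ref{lem:lower}. Multiplying it by a small constant, we may assume that $T(0)<2$ and $n:=-T'\le m_F/q$. Put $t(x):=T(x)/2$ and
\[
V(x):=e^{-x}\int_x^\infty e^yW(n(y))dy\in(0,\infty).
\]
Since $0<n(x)\le t(x)$ a.e., \eqref{eq:min} gives
\[
V'=-V-W(n)\le-n\Lambda(t,V)\quad\mbox{a.e.}
\]
Let $v$ be a maximally extended solution of \eqref{eq:ode} with $v(t(0))=V(0)$. It extends to the right up to $1$, because $0<v'(t)\le2(v(t)+W(1))/t$. To the left, $Y(x):=v(t(x))$ satisfies $Y'=-n\Lambda(t,Y)$ a.e. Thus $(V-Y)'\le0$ a.e.\ on the set where $V>Y$, and so $Y\ge V$ as long as $Y$ is defined. As $t(x)$ decreases strictly to $0$, the solution $v$ cannot tend to $0$ at a positive value of $t$. It therefore exists on $(0,1]$, and (2) fails.

Suppose that (2) fails, and let $v$, $p$ and $m$ be as in Lemma \ref{lem:ode}. Then $m$ is positive and nondecreasing, and $m(t)\le t$. So $x(t):=2\int_t^1ds/m(s)$ is a locally bi-Lipschitz map of $(0,1]$ onto $[0,\infty)$. Let $t(x)$ be its inverse, and put $n(x):=m(t(x))$. This function is nonincreasing, and $t'=-n/2$ a.e. Hence $\int_x^\infty n(y)dy=2t(x)\ge2n(x)$, which is \eqref{eq:n}. Since $m(t)$ attains the minimum in \eqref{eq:min}, $V(x):=v(t(x))$ satisfies $V'=-V-W(n)$ a.e. It follows that $\int_0^\infty e^xW(n(x))dx\le V(0)$, and (3) fails.

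Finally, suppose that (3) fails for some $n$, and take $F$ from Lemma \ref{lem:construct}. The law of $F$ has no atoms, so $\tau(z):=\sigma(F>F(z))$ is uniformly distributed on $(0,1)$. The function $\lambda:=\ell\circ\tau$ has law $\mu$, and its integral over $\{F>e^x\}$ is $W(m_F(x))$. Thus
\[
\int F\lambda\,d\sigma=\int_\R e^xW(m_F(x))dx\le eW(1)+e\int_0^\infty e^xW(n(x))dx<\infty.
\]
By Lemma \ref{lem:K}, a process with density $\lambda I_q$ does not satisfy (IPF), and (1) fails.
\end{proof}

In particular, (1) does not depend on $q$. When it holds, we say that $\mu$ {\em forces} (IPF). We next derive two integral tests, in which $1/0=\infty$.

\begin{corollary}\label{cor:osgood}
For admissible $\mu$, we have
\[
\int_0^1\frac{d\eps}{D(\eps)}=\infty
\quad\Longrightarrow\quad\mu\mbox{ forces {\rm (IPF)}}
\quad\Longrightarrow\quad\int_0^1\frac{\ell(t)}{t^2}dt=\infty.
\]
If $\ell(2t)=O(\ell(t))$ as $t\to0$, the three conditions are equivalent.
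\end{corollary}

\begin{proof}
Suppose that \eqref{eq:ode} has a positive solution, and let $p$ be as in Lemma \ref{lem:ode}. If $D(e\eps)<t<1$, then $p(t)>\eps$ by \eqref{eq:p}, and $\ell(t)>\eps$ because $\Phi(\eps)\le D(e\eps)$. By Fubini's theorem and \eqref{eq:pl},
\[
\int_0^\infty\left(\frac1{D(e\eps)}-1\right)^+d\eps\le\int_0^1\min\{p(t),\ell(t)\}\frac{dt}{t^2}<\infty.
\]
This proves the first implication. For the second, take $n(x)=e^{-x/2}$ in Theorem \ref{thm:main} (3) and use $W(t)\le t\ell(t)$.

Now let $\ell(2t)\le C\ell(t)$ for small $t$, where $C>1$. If $\Phi$ vanishes near $0$, all three conditions hold. Otherwise, taking $t=\Phi(\eps)$ gives $\Phi(C\eps)\ge2\Phi(\eps)$ for small $\eps$, and hence $D(\eps)\le2\Phi(\eps)\log C$ for small $\eps$. Since $\int_0^1\ell(t)t^{-2}dt=\int_0^\infty(1/\Phi(\eps)-1)d\eps$, and the last integral can diverge only at $0$, the third condition implies the first.
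\end{proof}

The next corollary contains both Corollary 3.6 and Corollary 3.8 of \cite{IKP}.

\begin{corollary}\label{cor:orlicz}
Let $\{X(k)\}$ have an a.e.\ invertible spectral density $w$. Each of the following conditions implies {\rm (IPF)}:
\begin{enumerate}
\item $\sigma(\|w^{-1}\|>y)=O(y^{-1}\log y)$ as $y\to\infty$.
\item $\|w^{-1}\|/\log^2(e+\|w^{-1}\|)\in L_1(\T)$.
\end{enumerate}
In neither condition can the power of the logarithm be increased.
\end{corollary}

\begin{proof}
Each condition implies (A). Under (1), $\Phi(\eps)$ and $D(\eps)$ are $O(\eps\log(1/\eps))$, so Corollary \ref{cor:osgood} applies.

Assume (2). Splitting the integral at $\sqrt y$, we see that
\[
\int_y^{1/e}\frac{\log(\eps/y)}{\eps^2\log^2\eps}d\eps=O\left(\frac1{y\log^2y}\right),\qquad y\to0.
\]
Hence $\int_0^{1/e}D(\eps)(\eps\log\eps)^{-2}d\eps<\infty$. As $\int_0^{1/e}|\eps\log\eps|^{-1}d\eps=\infty$, the Cauchy--Schwarz inequality shows that $\int_0^1d\eps/D(\eps)=\infty$.

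For the last assertion, take $w(e^{i\theta})=|\theta|\log^{-b}(10/|\theta|)I_q$, $|\theta|\le\pi$, with $b>1$. Then $((1-z)^{-1},0,\dots,0)\in K(w)$, so (IPF) fails. However, (1) holds with the power $b$, and (2) holds with any power greater than $b+1$.
\end{proof}

Neither implication in Corollary \ref{cor:osgood} can be reversed in general. To show this, we take sequences $1=s_0>s_1>\cdots$ with $s_{k+1}/s_k\to0$, and put
\begin{equation}
\ell(t):=s_{k+1},\qquad s_{k+1}<t\le s_k.
\label{eq:step}
\end{equation}
Then $\ell(t)\le t$, $\Phi=s_k$ on $[s_{k+1},s_k)$, and
\[
\int_0^1\frac{\ell(t)}{t^2}dt=\infty,\qquad D(s_k)=\sum_{j\ge k}s_j\log\frac{s_j}{s_{j+1}}.
\]
The measure $\mu$ is admissible when the series converges.

\begin{example}\label{ex:1}
Let $L_0:=1$, $L_{k+1}:=e^{2L_k}$ and $s_k:=L_k^{-2}$ in \eqref{eq:step}, so that $D(s_k)=O(1/L_k)$. We show that $\mu$ does not force (IPF), although its monotone arrangement $w(e^{i\theta}):=\ell(|\theta|/\pi)$ has (IPF).

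We define $n$ in consecutive stages $k=1,2,\dots$. In stage $k$, it first equals $s_k$ on an interval of length $L_k-2$. It then decays continuously, in proportion to $e^{-x/2}$, until it reaches $1/(2L_{k+1})$; this takes a length at most $4L_k$. The integrals of $n$ over the two pieces are $1/L_k-2s_k$ and $2s_k-1/L_{k+1}$. So $n$ is nonincreasing and satisfies \eqref{eq:n}, with equality on the second pieces. Stage $k$ begins at a point $x_k\le5\sum_{j<k}L_j=o(L_k)$, and $W(n)\le s_{k+1}n$ throughout it. Its contribution to $\int e^xW(n(x))dx$ is therefore at most
\[
3s_{k+1}e^{x_k+L_k}L_{k+1}=3e^{x_k-L_k}.
\]
These numbers are summable, so $\mu$ does not force (IPF).

Now let $f\in K(w)$. It is square integrable on closed arcs not containing $1$. Since $f,\bar f\in N^+$, both are locally of class $H_1$ along such arcs, and Morera's theorem shows that $f$ extends holomorphically to $(\C\cup\{\infty\})\setminus\{1\}$. Thus $\varphi(\xi):=f((\xi-i)/(\xi+i))$ is entire. In each half-plane $\log^+|\varphi|\le Q$, where $Q$ is the Poisson integral of the restriction of $\log^+|\varphi|$ to $\R$. On $\T$ we have
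\[
2\log^+|f|\le\log(1+|f|^2w)+\log(1/s_k)+\log^+(s_k/w).
\]
The Poisson kernel of $\D$ at $(L_k-1)/(L_k+1)$ is at most $L_k$, so Jensen's inequality gives
\[
2Q(iL_k)\le\log(1+L_k\|f\|_w^2)+2\log L_k+L_kD(s_k)=O(\log L_k).
\]
By integrating the half-plane Poisson kernel, one sees that the area mean of $Q$ over $|\xi|<r$ is at most an absolute constant times $Q(ir)$. By subharmonicity, $\log^+|\varphi|=O(\log L_k)$ on $|\xi|\le L_k/2$. Hence $\varphi$ is a polynomial. It is constant because $\int w(e^{i\theta})\theta^{-2}d\theta=\infty$, and so $f=0$.
\end{example}

\begin{example}\label{ex:2}
Let $s_k:=e^{-k^3}$ in \eqref{eq:step}, so that $D(s_k)$ is comparable to $k^2s_k$ for $k\ge1$. We show that the Osgood condition fails, although $\mu$ forces (IPF).

On $[s_{k+1},es_{k+1}]$ we use $D(\eps)\ge D(s_{k+1})$, and on $[es_{k+1},s_k]$ we use $D(\eps)\ge s_k\log(\eps/s_{k+1})$. These bounds give $\int_{s_{k+1}}^{s_k}d\eps/D(\eps)=O(k^{-2})$, so $\int_0^1d\eps/D(\eps)<\infty$.

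Suppose that \eqref{eq:ode} has a positive solution, and use the notation of Lemma \ref{lem:ode}. By \eqref{eq:p}, $p(t)/t$ is nondecreasing. It tends to $0$ as $t\to0$, since otherwise $p\ge c\ell$ for some $c>0$, contrary to \eqref{eq:pl}. For large $k$, define $t_k$ by $p(t_k)=s_k$, and put $a_k:=t_k/s_k$. Then $a_k\to\infty$, while $a_k\le D(s_k)/s_k=O(k^2)$ by \eqref{eq:p}. In particular, $t_{k+1}<s_k<t_k$ for large $k$. Since $m\le s_k$ on $(s_k,t_k)$, \eqref{eq:p} gives
\[
\frac1{a_{k+1}}=\frac{p(t_{k+1})}{t_{k+1}}\le\frac{p(s_k)}{s_k}\le e^{1-a_k}.
\]
Thus $a_{k+1}\ge2a_k$ for large $k$, which contradicts $a_k=O(k^2)$.
\end{example}

\section{The eigenvectors}\label{sec:5}

We now fix $\lambda_1,\dots,\lambda_q$ as functions on $\T$. The idea is to make the eigenvectors oscillate rapidly. The following lemma shows that elements of the intersection cannot follow such oscillations.

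\begin{lemma}\label{lem:compact}
Let $\lambda$ be a univariate density satisfying {\rm (A)}. If $f_k\to0$ weakly in $K(\lambda)$, then $f_k\to0$ in measure.
\end{lemma}

\begin{proof}
Write $\lambda=|h|^2$ with $h$ outer, and put $\phi:=\bar h/h$ and $g_k:=f_kh$. Then $g_k\to0$ weakly in $H_2$, and $\phi g_k\in\bar z\overline{H_2}$. Let $P_-$ be the orthogonal projection onto the latter space. For a trigonometric polynomial $r$,
\[
\phi g_k=P_-(rg_k)+P_-((\phi-r)g_k).
\]
The first term tends to $0$ in $L_2(\T)$, since $g\mapsto P_-(rg)$ has finite rank on $H_2$. By Kolmogorov's weak type inequality, the modulus of the second exceeds $\eta$ on a set of measure at most $C\|\phi-r\|_2\|g_k\|_2/\eta$. This can be made uniformly small by the choice of $r$.
\end{proof}

For $\eps>0$, let $\mcU_\eps$ be the set of measurable functions $U$ on $\T$, with values in the $q\times q$ unitary matrices, such that $\|U-I_q\|\le\eps$ a.e. It is complete under the $L_1$ metric.

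\begin{theorem}\label{thm:vectors}
Under {\rm (A)}, we have
\[
q\,d(\lambda_q)\le d(w)\le d(\lambda_1)+\dots+d(\lambda_q).
\]
The upper bound is attained by $\diag(\lambda_1,\dots,\lambda_q)$. For every $\eps>0$, the lower bound is attained by $UwU^*$ for all $U$ in a residual subset of $\mcU_\eps$.
\end{theorem}

\begin{proof}
For every unitary-valued $U$,
\[
K(\lambda_qI_q)\subset K(UwU^*)\subset K(\lambda_1I_q).
\]
For a diagonal density, $K$ is the direct sum of the spaces attached to its entries. This gives the lower bound and the assertion about the diagonal density.

For the upper bound we may assume $d(\lambda_1)<\infty$. Then $K(w)$ is finite-dimensional. It is invariant under $f\mapsto(f-f(0))/z$, so it is the direct sum of the root spaces of this operator. A root vector with eigenvalue $\alpha$ is a polynomial divided by a power of $1-\alpha z$. It is holomorphic in $\D$, and $\mcP\cap L_2(\T)=\{0\}$, so $|\alpha|=1$. Consider the root vectors $f$ for $\alpha$ whose pole has order at most $k$, and let $r(\alpha,k)$ be the dimension of the space of values of $(1-\alpha z)^kf$ at $\bar\alpha$. Then
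\[
d(w)=\sum_{\alpha\in\T}\sum_{k\ge1}r(\alpha,k).
\]
If $r=r(\alpha,k)\ge1$, there is an $r\times q$ matrix polynomial $A$, of rank $r$ at $\bar\alpha$, for which $|1-\alpha z|^{-2k}\tr(AwA^*)$ is integrable. By the Courant--Fischer theorem, $\tr(AwA^*)\ge c\lambda_r$ near $\bar\alpha$ for some $c>0$. So $(1-\alpha z)^{-k}\in K(\lambda_j)$ for all $j\le r$. These functions are linearly independent for distinct pairs $(\alpha,k)$. Hence at most $d(\lambda_j)$ pairs have $r(\alpha,k)\ge j$, and summing over $j$ gives the upper bound.

It remains to prove the last assertion, for which we may assume $d(\lambda_q)<\infty$. Let $K'$ be the orthogonal complement of the finite-dimensional space $K(\lambda_qI_q)$ in $K(\lambda_1I_q)$, and let $\{e_i\}$ be an orthonormal basis of $K'$. If $K(UwU^*)\ne K(\lambda_qI_q)$, then $K(UwU^*)\cap K'\ne\{0\}$. In that case $U$ lies in one of the countably many sets
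\[
B_{i,N}:=\{U\in\mcU_\eps:\|f\|_{UwU^*}\le N\mbox{ for some }f\in K'\mbox{ with }(f,e_i)=1\},\quad N\in\N.
\]
We show that each of them is closed and has empty interior.

Let $U_k\in B_{i,N}$, with corresponding functions $f_k$. These are bounded in $K'$. By Lemma \ref{lem:compact}, a subsequence converges weakly and a.e.\ to some $f\in K'$ with $(f,e_i)=1$. If $U_k\to U$, we pass to a further subsequence converging a.e., and Fatou's lemma gives $\|f\|_{UwU^*}\le N$. Thus $B_{i,N}$ is closed.

Suppose that $U$ is an interior point of $B_{i,N}$. Choose unitary matrices $V_1,\dots,V_{q^2}$ within $\eps$ of $I_q$ that span $\C^{q\times q}$. There is $c>0$ with $\sum_j|aV_jb|^2\ge c|a|^2|b|^2$ for all rows $a$ and columns $b$. Taking for $b$ a unit eigenvector of $w$ with eigenvalue $\lambda_q$, we get
\[
\sum_jV_jwV_j^*\ge c\lambda_qI_q.
\]
Take disjoint arcs $J_1,\dots,J_{q^2}$, each of measure $\eta>0$. Put $U_k(z):=V_j$ if $z^k\in J_j$, and $U_k(z):=U(z)$ otherwise. For small $\eta$, every $U_k$ lies in $B_{i,N}$. Take $f_k$, a subsequence and its limit $f$ as above. Let $S\subset\T$ be a set on which $f$ and $w$ are bounded and the convergence is uniform. The functions $1_{J_j}(z^k)$ tend to $\eta$ in the weak-$*$ topology of $L_\infty(\T)$. Therefore, along the subsequence,
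\[
N^2\ge\lim_k\sum_j\int_S1_{J_j}(z^k)f_kV_jwV_j^*f_k^*d\sigma\ge c\eta\int_S|f|^2\lambda_qd\sigma.
\]
By Egorov's theorem, such sets $S$ exhaust $\T$ up to a null set. Hence $f\in K(\lambda_qI_q)\cap K'=\{0\}$, which contradicts $(f,e_i)=1$.
\end{proof}

\begin{corollary}\label{cor:vectors}
Let $\lambda_1\le\dots\le\lambda_q$ be univariate densities satisfying {\rm (A)}, and consider the $q$-variate processes whose spectral density has these eigenvalues. All of them satisfy {\rm (IPF)} if and only if $d(\lambda_1)=0$. At least one of them does if and only if $d(\lambda_q)=0$.
\end{corollary}

\begin{proof}
Since $d(\lambda_j)\le d(\lambda_1)$ for all $j$, this follows from Lemma \ref{lem:K}, Theorem \ref{thm:vectors} and Baire's theorem.
\end{proof}

\end{document}
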